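\documentclass[12pt,peerreview]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\tDelta}{\tilde{\Delta}}

\begin{document}

\title{Near-Optimal Age in Arbitrary Multi-Source Networks with One Monitor, via Coding and Acknowledgments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the age of information when $K$ sources share an arbitrary multihop network to update one monitor. Nodes may code over a large field, the monitor acknowledges updates instantly, and headers are not charged. We consider a scheme that needs no knowledge of the network: each source keeps at most one update in flight, and every node sends random linear combinations of what it holds. For every finite sequence of generation and transmission times, its total age is with high probability at most $18$ times that of the best scheme that knows the sequence in advance. For memoryless networks, we determine the optimal total average age up to a universal constant. It is of order $\int_0^\infty\log_2\E[2^{N(t)}]\,dt$, where $N(t)$ counts the sources whose shortest path to the monitor, under independent exponential weights, is longer than $t$. In particular, for $K$ identical sources at one node, the network's contribution to the age of a source is of the order of the upper $2^{-K}$-quantile of the shortest-path length. For arbitrary weighted sums of ages in memoryless networks, we give a formula and a scheme that are optimal within a factor $O(\log K)$.
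\end{abstract}

\section{Introduction}

A monitoring system typically collects measurements from many sensors through a shared network, and its decisions depend on how recent these measurements are. The age of information (AoI) \cite{KYG,Survey} quantifies this. If $g_k(s)$ is the generation time of the newest update of source $k$ that the monitor has recovered by time $s$, then the age of that source is
\[
\Delta_k(s)=s-g_k(s).
\]
The usual objective is the time average of $\sum_k\Delta_k(s)$, or of a weighted sum.

Networks with one source and exponential service times are well understood. Bedewy, Sun and Shroff \cite{BSS} proved that preemption in favor of the newest update is optimal on every topology. Yates \cite{Yates} obtained a recursion for the average age in gossip networks. Nasser, Issa and Abou-Faycal \cite{NIA} identified the stationary age, in distribution, with the length of a shortest path under independent exponential weights; see also \cite{MM}. In their conclusion they asked what happens when several sources compete for the links. Which policies achieve the best tradeoffs, and how can their ages be computed or bounded?

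The multi-source guarantees that we know of restrict either the topology or the competing policies. On a single hop, there are sample-path optimal policies for synchronized arrivals \cite{SK}, constant-factor guarantees for a shared stochastic server \cite{SV}, and competitive ratios polynomial in $K$ for adversarial channels \cite{BBS}. For multihop networks, Tripathi, Talak and Modiano \cite{TTM} optimize over stationary randomized policies on fixed routes and develop more general policies based on virtual queues. Kaswan and Ulukus \cite{KU} use network coding to obtain age $O(n)$ for $n$ files on the complete graph with $n$ nodes.

In this paper, we answer the question of \cite{NIA} for one monitor, with coding and acknowledgments allowed. The answer is tight up to a universal constant for the total age, and up to $O(\log K)$ for every weighted sum. Neither factor depends on the topology, the size or the rates of the network. The guarantee for the total age also holds for arbitrary transmission times, with no stochastic assumption. The question in \cite{NIA} was phrased for policies that only forward packets. Our lower bounds apply to those policies, but we do not show that forwarding alone can match them.

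The closest earlier results concern random linear network coding \cite{Ho,DMC}. Haeupler \cite{Haeupler} bounded the time needed to deliver a fixed batch of $K$ messages by a far tail of the time needed to flood one message. Haeupler, Kim and M\'edard \cite{HKM} showed that the rank at a receiver equals the minimum cut for any given transmission schedule. These results do not bound the age. A receiver may gain rank for a long time without decoding anything (see, e.g., \cite{SSM}), since new updates keep being mixed with old ones. Working in batches avoids this, but makes every source wait for the slowest.

Our proof has two main steps. First, we show that the updates still undecoded at a given time certify a small cut in the past of the network. The size of this cut is bounded by the number of \emph{old} undecoded updates only, which yields a contracting inequality across time scales. Second, in a memoryless network, we bound the expected cuts from both sides by the upper tails of the shortest paths of \cite{NIA}. Thus the rare events of the single-source system determine the average behavior of the optimal multi-source system.

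\section{Main Result}

\begin{Definition}[Multi-Source Network]
A multi-source network consists of a finite directed graph $G=(V,E)$, a monitor $d\in V$, and $K$ sources located at nodes $\theta_1,\ldots,\theta_K\in V\setminus\{d\}$. These nodes need not be distinct, and $d$ is reachable from each of them. As in \cite{NIA}, we add a virtual node $\theta_k'$ and a virtual link $(\theta_k',\theta_k)$ for each $k\in[K]=\{1,\ldots,K\}$. The enlarged set of links is $E'$.
\end{Definition}

\paragraph{{\bf Model}}
Links \emph{ring} at distinct positive times. When $(\theta_k',\theta_k)$ rings, a new update of source $k$ appears at $\theta_k$. When $(u,v)\in E$ rings, $u$ delivers one packet to $v$. Updates and packets are symbols of the same finite alphabet $\mathcal X$, with $|\mathcal X|\ge2$, and the updates can take arbitrary values. Nodes may store what they receive. All ages are zero at time $0$.

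The network is \emph{memoryless} if the links ring according to independent Poisson processes of rates $(\mu_e)_{e\in E'}$. This describes Poisson sources and exponential servers that may replace the packet in service at any time.

A \emph{scheme} specifies the packet sent at each ring. Our lower bounds allow this packet to be any function of the symbols held by the sender, the symbols received so far by the monitor, all past and future ring times, and a shared random seed. An update is \emph{recovered} once it is a function of the symbols received by the monitor, given the ring times and the seed. Control information that does not depend on the values of the updates, such as timestamps, coding coefficients and acknowledgments, is not charged.

\paragraph{{\bf The stop-and-mix scheme}}
Let $\mathcal X$ be a vector space over $\F_q$. Every source is \emph{active} at time $0$.
\begin{itemize}
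\item An active source admits the first update that it generates after becoming active, and discards the later ones. Admitted updates are called \emph{messages}.
\item When $(u,v)$ rings, $u$ sends a linear combination of the packets and messages that it holds, with independent uniform coefficients in $\F_q$.
\item When the monitor recovers a message of source $k$, it acknowledges it instantly. The source is then idle for a time $z_k\ge0$, after which it becomes active again.
\end{itemize}
Unless stated otherwise, $z_k=0$ for all $k$. The scheme then uses no information about the network.

\begin{Theorem}\label{thm:path}
Fix a multi-source network and any sequence of $R$ rings in $(0,\tau]$. With probability at least $1-(K+1)R^3/q$ over its coefficients, stop-and-mix satisfies
\[
\int_0^\tau\sum_{k=1}^K\Delta_k(s)\,ds\le18\int_0^\tau\sum_{k=1}^K\Delta_k^\pi(s)\,ds
\]
for every scheme $\pi$, where $\Delta_k^\pi$ denotes the ages under $\pi$ for the same rings.
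\end{Theorem}

\paragraph{{\bf Notation}}
Consider a memoryless network. For positive weights $w=(w_k)$, the weighted average age of a scheme is
\[
\limsup_{\tau\to\infty}\frac1\tau\,\E\int_0^\tau\sum_kw_k\Delta_k(s)\,ds .
\]
Let $\Delta_w^*$ be its infimum over all schemes and alphabets. For unit weights we write $\Delta^*$, and we let $\Delta^{(q)}$ be the value attained by stop-and-mix over $\F_q$.

Let $S_e\sim\mathrm{Exp}(\mu_e)$, $e\in E'$, be independent, and let $\mathcal P(u\to v)$ be the set of paths from $u$ to $v$. For $A\subseteq[K]$, define
\[
\tDelta_k=\min_{P\in\mathcal P(\theta_k'\to d)}\sum_{e\in P}S_e,\qquad N_A(t)=\big|\{k\in A:\tDelta_k>t\}\big|,
\]
\[
\gamma_A(t)=\log_2\E\big[2^{N_A(t)}\big],\qquad\Gamma_A=\int_0^\infty\gamma_A(t)\,dt .
\]
The same weights $S_e$ are used for all sources. Here and below, we omit the index $A$ when $A=[K]$.

\begin{Theorem}\label{thm:formula}
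In every memoryless multi-source network,
\[
\tfrac23\,\Gamma\le\Delta^*\le\limsup_{q\to\infty}\Delta^{(q)}\le\min\{18\Delta^*,\,36\,\Gamma\}.
\]
\end{Theorem}

\begin{Theorem}\label{thm:weights}
Consider a memoryless multi-source network and positive weights $w$. Let $A_j=\{k:2^j\le w_k<2^{j+1}\}$ and $\Gamma_w=\sum_{j\in\mathbb Z}2^j\Gamma_{A_j}$. Then, for a universal constant $C$,
\[
\tfrac23\,\Gamma_w\le\Delta_w^*\le C\log(2K)\,\Gamma_w .
\]
For all sufficiently large $q$, the upper bound is attained by sharing the rings at random among $O(\log 2K)$ copies of stop-and-mix, with idle times that depend on the network and on $w$.
\end{Theorem}

\begin{Remark}
By \cite[Theorem 1]{NIA}, $\tDelta_k$ is distributed as the stationary age of source $k$ when it has the network to itself and uses preemption. Without contention, the total age would therefore be $\int_0^\infty\E[N(t)]\,dt$. Theorem~\ref{thm:formula} says that, up to constants, the whole effect of contention is to replace $\E[N(t)]$ by $\log_2\E[2^{N(t)}]$.
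\end{Remark}

\subsection{A cut-set bound on the age}

A \emph{chain} from source $k$ is a sequence of rings, at increasing times, whose links form a walk starting at $\theta_k'$. It is a \emph{journey} if the walk ends at $d$. Given $U\subseteq[K]$ and a time interval $I$, a \emph{cut for $U$ in $I$} is a set of rings in $I$ that meets every journey from $U$ contained in $I$. Let $c_I(U)$ be the minimum size of such a cut, and define the \emph{deficiency}
\[
D_A(I)=\max_{U\subseteq A}\big(|U|-c_I(U)\big).
\]
This is an integer between $0$ and $K$, and it can only decrease when $I\subseteq(0,\infty)$ is enlarged. For notational convenience, we set $D_A((a,b])=0$ when $a<0$.

The first lemma is the cut-set argument of network coding \cite{ACLY}, applied to a window of time.

\begin{Lemma}\label{lem:cut}
Under every scheme, at least $D_A((s-t,s])$ sources $k\in A$ satisfy $\Delta_k(s)\ge t$. Consequently,
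\begin{equation}\label{eq:L}
\int_0^\tau\sum_{k\in A}\Delta_k(s)\,ds\ge L_A(\tau):=\int_0^\tau\!\!\int_0^\infty D_A((s-t,s])\,dt\,ds .
\end{equation}
\end{Lemma}

\begin{proof}
We may assume $t\le s$. Let $I=(s-t,s]$, let $U\subseteq A$, and let $Z$ be a minimum cut for $U$ in $I$. Call the updates generated by $U$ during $I$ \emph{free}, and fix the seed and all other updates. Call a ring \emph{exposed} if it ends a chain from $U$ that lies in $I$ and avoids $Z$. No exposed ring enters $d$.

Consider a ring up to time $s$ that is neither exposed nor in $Z$. If it is virtual, it carries a fixed update. Otherwise, no earlier exposed ring has entered its sender. By induction on time, the symbols on all unexposed rings up to time $s$ are thus functions of the symbols on $Z$.

As the free updates vary, the monitor's observation takes at most $|\mathcal X|^{|Z|}$ values, so it determines at most $|Z|$ free updates. Hence at least $|U|-|Z|$ sources of $U$ have age at least $t$. Maximizing over $U$ and integrating gives the lemma.
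\end{proof}

\subsection{Long waits certify small cuts}

We now study stop-and-mix with arbitrary idle times. If source $k$ is active at time $s$, let $W_k(s)$ be the time since it last became active. Otherwise, let $W_k(s)=0$. For $t>0$, put
\[
n_s^A(t)=\big|\{k\in A:W_k(s)\ge t\}\big| .
\]

\begin{Lemma}\label{lem:wait}
For every source $k$, we have $\int_0^\tau\Delta_k(s)\,ds\le3\int_0^\tau\big(z_k+W_k(s)\big)\,ds$.
\end{Lemma}

\begin{proof}
The acknowledgments of $k$ split $(0,\tau]$ into intervals of lengths $\ell_1,\ell_2,\ldots$. Put $\ell_0=0$. A message acknowledged at the end of an interval was generated during that interval. Therefore
\[
\int_0^\tau\Delta_k(s)\,ds\le\sum_{i\ge1}\Big(\ell_{i-1}\ell_i+\frac{\ell_i^2}2\Big)\le3\sum_{i\ge1}\frac{\ell_i^2}2 .
\]
The last sum is the integral of the time elapsed since the start of the current interval, which is at most $z_k+W_k(s)$.
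\end{proof}

Index the messages by their virtual rings, and identify each packet with its vector of coefficients on the messages. Let $Y_v(r)$ be the span of the vectors held by $v$ at time $r$. Let $\Q(r)$ be the space of vectors that are supported on messages admitted by time $r$ and are orthogonal to $Y_d(r)$. An admitted message is recovered exactly when its coordinate vanishes on all of $\Q(r)$. Otherwise it is \emph{outstanding}. Each source has at most one outstanding message.

Let $\Pi_A(r)$ be the projection of $\Q(r)$ onto the coordinates of the sources \emph{outside} $A$. This space matters only for Theorem~\ref{thm:weights}. For $A=[K]$ it is always $\{0\}$, so the hypothesis in the next lemma holds automatically.

\begin{Lemma}\label{lem:key}
Fix the rings, a set $A\subseteq[K]$, and times $0\le a<b\le s$. Suppose that $(a,b]$ contains at most $R$ rings. Outside an event of probability at most $2(K+R+1)^{2K+1}/q$, the following holds. If $\Pi_A(s)=\Pi_A(a)$, then there is a set $Z$ of rings in $(a,b]$ such that:
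\begin{enumerate}
\item for every source $k$, the set $Z$ meets every journey from $k$ that lies in $(a,b]$ and starts after $s-W_k(s)$;
\item $|Z|\le n_s^A(s-b)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Following Haeupler \cite{Haeupler}, say that $v$ \emph{knows} a vector $x$ at time $r$ if $Y_v(r)$ is not orthogonal to $x$. Say that a ring of $(u,v)\in E$ \emph{misses} $x$ if $u$ knows $x$ at that time but sends a vector orthogonal to $x$. The vector sent is uniform in $Y_u$. So for a fixed $x$, each ring misses $x$ with probability at most $1/q$, given the past.

\emph{Choice of a vector.} Using fresh randomness, draw $y$ uniformly from $\Pi_A(a)$. If $\Pi_A(s)=\Pi_A(a)$, draw $x$ uniformly among the vectors of $\Q(s)$ that project to $y$. Given the run of the scheme, $x$ is then uniform in $\Q(s)$. Except with probability $K/q$, it is nonzero on every message outstanding at time $s$. Assume this, and let $Z$ be the set of rings in $(a,b]$ that miss $x$.

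\emph{Property 1.} Take a journey from $k$ as in the statement. Source $k$ is active at the first ring of the journey and receives no acknowledgment from then through time $s$. Just after that ring, $\theta_k$ therefore holds the message of $k$ that is outstanding at time $s$, and so $\theta_k$ knows $x$. If no ring of the journey missed $x$, then $d$ would know $x$. This contradicts $x\in\Q(s)$.

\emph{Property 2.} Whether a ring in $(a,b]$ misses $x$ depends only on the restriction of $x$ to the messages admitted by time $b$. This restriction has the form $y+\xi$. Here $\xi$ is supported on the set $M$ of messages of $A$ that were admitted by time $b$ and are outstanding at time $s$. The source of such a message has $W_k(s)\ge s-b$, so $|M|\le n_s^A(s-b)$. It remains to show that $|Z|\le|M|$.

Since $M$ and $\xi$ depend on the run, we use a union bound. Condition on $y$ and on the run up to time $a$. The set $M$ has at most $K$ elements, each of which is a message outstanding at time $a$ or a virtual ring in $(a,b]$. This leaves at most $(K+R+1)^K$ candidates for $M$, and $q^{|M|}$ candidates for $\xi$ given $M$. For a fixed candidate, the probability that more than $|M|$ rings in $(a,b]$ miss $y+\xi$ is at most
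\[
\binom{R}{|M|+1}q^{-|M|-1}\le R^{K+1}q^{-|M|-1}.
\]
Summing over the candidates gives at most $(K+R+1)^{2K+1}/q$. Adding $K/q$ proves the lemma.
\end{proof}

We will use the lemma as follows. Take $0<t_0<\cdots<t_m\le s$, and put $I_i=(s-t_i,s-t_{i-1}]$. Suppose that $Z$ has Property 1 on an interval containing $I_1,\ldots,I_m$. Then the rings of $Z$ in $I_i$ form a cut for $\{k\in A:W_k(s)\ge t_i\}$ in $I_i$. There are therefore at least $n_s^A(t_i)-D_A(I_i)$ of them, and
\begin{equation}\label{eq:scales}
\sum_{i=1}^m\big(n_s^A(t_i)-D_A(I_i)\big)\le|Z| .
\end{equation}
Terms with $t_i>s$ are zero by our conventions, so they may also be included in the sum.

\subsection{Proof of Theorem~\ref{thm:path}}

We first treat large fields. Apply Lemma~\ref{lem:key} with $A=[K]$ and $a=0$. As there are no idle times, sources become active only at time $0$ and at ring times. The conclusion of the lemma thus depends on $b$ and $s$ only through the numbers of rings up to $b$ and up to $s$. There are finitely many cases. Hence, with probability tending to $1$ as $q\to\infty$, the conclusion holds for all $b\le s\le\tau$ at once.

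On this event, take $t_i=(3/2)^it$ in \eqref{eq:scales}. For all $s\le\tau$ and $t>0$,
\begin{equation}\label{eq:geom}
\sum_{i\ge1}n_s\big((3/2)^it\big)\le n_s(t)+\sum_{i\ge1}D(I_i).
\end{equation}
We integrate over $s\in(0,\tau]$ and $t>0$. Let
\[
\Omega=\int_0^\tau\sum_kW_k(s)\,ds=\int_0^\tau\!\!\int_0^\infty n_s(t)\,dt\,ds<\infty .
\]
The left side of \eqref{eq:geom} integrates to $\sum_{i\ge1}(2/3)^i\Omega=2\Omega$. The interval $I_i$ has length $\frac12(3/2)^{i-1}t$ and ends before $s$. Shifting $s$ and rescaling $t$ shows that $D(I_i)$ integrates to at most $2(2/3)^{i-1}L(\tau)$. Thus $2\Omega\le\Omega+6L(\tau)$, that is,
\begin{equation}\label{eq:six}
\Omega\le6L(\tau).
\end{equation}
By Lemmas~\ref{lem:cut} and~\ref{lem:wait}, this implies the inequality of the theorem.

To obtain the stated probability for a given $q$, note that \eqref{eq:six} depends on the run only through its acknowledgment times. Consider the \emph{generic run}, in which the random coefficients are replaced by independent indeterminates over $\F_q$. The matrix of vectors received by the monitor has at most $R$ rows, and its entries are polynomials of degree at most $R$. A message is recovered exactly when deleting its column lowers the rank.

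At each ring, the acknowledgments are therefore determined by at most $K+1$ ranks. Each positive rank is witnessed by a nonzero minor of degree at most $R^2$. By the Schwartz--Zippel lemma \cite{Schwartz}, a nonzero polynomial of degree $h$ vanishes at a uniform point over $\F_q$ with probability at most $h/q$. So, with probability at least $1-(K+1)R^3/q$, none of these minors vanishes. In that case, induction over the rings shows that the actual run has the same admissions and acknowledgments as the generic run.

The same argument applies over every extension of $\F_q$. Over a large enough extension, some run both agrees with the generic run and satisfies \eqref{eq:six}. The generic acknowledgment times therefore satisfy \eqref{eq:six}, which completes the proof. \hfill$\square$

\subsection{Cuts and shortest paths in memoryless networks}

For the rest of this section, the network is memoryless. Define
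\[
\delta_A(t)=\E\big[D_A((0,t])\big],\qquad\Lambda_A=\int_0^\infty\delta_A(t)\,dt .
\]
By stationarity of the rings,
\begin{equation}\label{eq:limit}
\frac1\tau\,\E[L_A(\tau)]=\frac1\tau\int_0^\tau\!\!\int_0^s\delta_A(t)\,dt\,ds\longrightarrow\Lambda_A\qquad\text{as }\tau\to\infty .
\end{equation}
The next lemma compares the mean deficiency with an exponential moment of the shortest paths.

\begin{Lemma}\label{lem:tails}
For all $A\subseteq[K]$ and $t>0$,
\[
\gamma_A(3t/2)\le\delta_A(t)\le\gamma_A(t/2).
\]
In particular, $\frac23\Gamma_A\le\Lambda_A\le2\Gamma_A$.
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:tails}.
\end{proof}

We also need a long-run form of \eqref{eq:scales}. For stop-and-mix with fixed idle times, define
\[
\omega_A=\limsup_{q\to\infty}\,\limsup_{\tau\to\infty}\frac1\tau\,\E\int_0^\tau\sum_{k\in A}W_k(s)\,ds .
\]

\begin{Lemma}\label{lem:avg}
Run stop-and-mix with at most $K$ sources, and let $A$ be a set of these sources. Suppose that $z_k>0$ for all $k\notin A$, and let $\rho=\sum_{k\notin A}1/z_k$. Then there is a nonincreasing function $u:(0,\infty)\to[0,K]$ with $\int_0^\infty u=\omega_A<\infty$ such that
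\begin{align}
\sum_{i=1}^m\big(u(t_i)-\delta_A(t_i-t_{i-1})\big)&\le u(t_0)+2K\rho\,t_m&&\text{for all }0<t_0<\cdots<t_m,\label{eq:avg1}\\
u(2t)&\le2\,\delta_A\big(t/(2K)\big)&&\text{for all }t>0.\label{eq:avg2}
\end{align}
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:avg}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:formula}}

Lemma~\ref{lem:cut} and \eqref{eq:limit} give $\Delta^*\ge\Lambda$. For the upper bound, apply \eqref{eq:avg1} with $A=[K]$, so that $\rho=0$, and with $t_i=(3/2)^it$. Integrating over $t$ gives
\[
\sum_{i=1}^m(2/3)^i\,\omega\le\omega+6\Lambda .
\]
Letting $m\to\infty$, we get $\omega\le6\Lambda$. By Lemma~\ref{lem:wait},
\begin{equation}\label{eq:Lambda}
\Lambda\le\Delta^*\le\limsup_{q\to\infty}\Delta^{(q)}\le18\Lambda .
\end{equation}
Lemma~\ref{lem:tails} now gives the theorem. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:weights}}

Let $H=\sum_j2^j\Lambda_{A_j}$, so that $\frac23\Gamma_w\le H\le2\Gamma_w$. Applying Lemma~\ref{lem:cut} and \eqref{eq:limit} to each class $A_j$ gives $\Delta_w^*\ge H$, which proves the lower bound.

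For the upper bound, giving each class its own share of the rings could cost a factor $K$. We show instead that classes with very different weights can use the same code.

\emph{The scheme.} Only nonempty classes are considered below, and there are at most $K$ of them. Set $b_j=\max\{\Lambda_{A_j},H/(K2^j)\}$. Then $H/K\le2^jb_j\le H$, and
\begin{equation}\label{eq:b}
\sum_j2^jb_j\le2H,\qquad b_{j'}\le K2^{j-j'}b_j\quad\text{for all }j,j'.
\end{equation}
Let $J=\lceil9+8\log_2K\rceil$, and form $J$ groups of classes according to $j\bmod J$. Assign each ring, virtual or not, to an independent uniformly chosen group. Each group runs stop-and-mix for its own sources on its own rings.

A group sees the original network with all rates divided by $J$. We may therefore analyze one group at the original rates, and afterwards multiply the idle times and the ages by $J$. At the original rates, we take $z_k=b_j/|A_j|$ for $k\in A_j$.

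\emph{The heavier classes.} Fix a class $A_j$ and let $A=\bigcup_{i\ge0}A_{j+iJ}$. Choose disjoint subintervals $I_i\subseteq(0,t]$ of lengths $2^{-i-1}t$. A cut for $U\subseteq A$ in $(0,t]$ contains a cut for $U\cap A_{j+iJ}$ in each $I_i$. Hence $D_A((0,t])\le\sum_iD_{A_{j+iJ}}(I_i)$, and by \eqref{eq:b},
\[
\Lambda_A\le\sum_{i\ge0}2^{i+1}b_{j+iJ}\le2b_j\Big(1+K\sum_{i\ge1}2^{i(1-J)}\Big)\le4b_j=:\beta .
\]

\emph{The lighter classes.} Every other source of the group lies in a class $j'\le j-J$. By \eqref{eq:b}, its idle time is at least $b_{j'}/K\ge2^Jb_j/K^2$. Thus Lemma~\ref{lem:avg} applies to $A$ with
\[
\rho\le\frac{K^3}{2^Jb_j}\le\frac1{128K^5\beta}.
\]

\emph{Short waits.} Taking $m=4$ and $t_i=(1+i/4)t$ in \eqref{eq:avg1} gives
\[
4u(2t)\le u(t)+4\delta_A(t/4)+4K\rho t .
\]
Integrate over $0<t\le T$, where $T=8K^2\beta$. Since $\int_0^Tu\le\int_0^{2T}u$, we obtain
\[
\int_0^{2T}u\le16\beta+2K\rho T^2\le17\beta .
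\]

\emph{Long waits.} The function $\delta_A$ is nonincreasing with integral at most $\beta$, so $\delta_A(2\beta)\le1/2$. An interval of length $2\beta$ thus has positive deficiency with probability at most $1/2$. If an interval has positive deficiency, so do all its subintervals. Independence of disjoint intervals then gives $\delta_A(t)\le K2^{-\lfloor t/(2\beta)\rfloor}$. By \eqref{eq:avg2},
\[
\int_{2T}^\infty u\le8K\int_{4K\beta}^\infty\delta_A\le32K^24^{-K}\beta\le8\beta .
\]

We conclude that $\omega_{A_j}\le\omega_A\le25\beta=100b_j$. By Lemma~\ref{lem:wait}, the total average age of $A_j$ is at most $303b_j+o(1)$ as $q\to\infty$. Restoring the factor $J$, the weighted average age is at most
\[
303J\sum_j2^{j+1}b_j+o(1)\le1212JH+o(1)\le2424J\,\Gamma_w+o(1).
\]
Since $J=O(\log2K)$ and $\Gamma_w>0$, the theorem follows. \hfill$\square$

\section{Examples}

We write $a\asymp b$ when $a/b$ lies between two positive universal constants.

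\subsection{Sources at a common node}\label{sec:common}

In a memoryless network, suppose that all $K$ sources are at one node $\theta$ and generate updates at rate $\lambda$. Let $T$ be the shortest-path length from $\theta$ to $d$ under the weights $S_e$, and define $t_K$ by $\Pr[T>t_K]=2^{-K}$. Then
\begin{equation}\label{eq:quantile}
\frac{\Delta^*}K\asymp\frac1\lambda+t_K .
\end{equation}

To see this, recall from Appendix~\ref{app:tails} that $\Pr[T>t]$ is the probability that the rings in a window of length $t$ do not lead from $\theta$ to $d$. Splitting the window gives $\Pr[T>t+t']\le\Pr[T>t]\Pr[T>t']$. Hence $\Pr[T>t_K/2]\ge2^{-K/2}$, so $\gamma(t)\ge K/2$ for $t\le t_K/2$, and $\Gamma\ge Kt_K/4$. Jensen's inequality gives $\Gamma\ge\sum_k\E[\tDelta_k]\ge K/\lambda$.

In the other direction, $\E[2^{N(2t)}]\le2^K\Pr[T>t]+(1+e^{-\lambda t})^K$, and so
\[
\gamma(2t)\le\log_2\big(1+2^K\Pr[T>t]\big)+Ke^{-\lambda t}/\ln2 .
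\]
Since $\Pr[T>it_K]\le2^{-iK}$ for integers $i\ge0$, the right side integrates to $O(Kt_K+K/\lambda)$. Theorem~\ref{thm:formula} now gives \eqref{eq:quantile}.

A quantile of this kind appears as an upper bound on batch delivery time in \cite{Haeupler}. By \eqref{eq:quantile}, it is also a lower bound on the age, up to a constant, for every scheme and every memoryless network.

\subsection{Serial cascade and parallel relays}

For a cascade of $\ell$ links of rate $\mu$, the variable $T$ is Erlang and $t_K\asymp(\ell+K)/\mu$. The optimal age per source is thus of order $1/\lambda+(\ell+K)/\mu$.

For comparison, suppose that link $e$ gives a fixed fraction $p_{k,e}$ of its rate to source $k$, and that each source uses preemption. By \cite[Theorem 1]{NIA}, source $k$ has average age $1/\lambda+\sum_e1/(\mu p_{k,e})$. The mean over the sources is at least $1/\lambda+\ell K/\mu$. Fixed sharing multiplies the path length by the number of sources, whereas stop-and-mix adds them.

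Next, take $n$ disjoint two-hop paths with unit rates. Then $\Pr[T>t]=((1+t)e^{-t})^n$, and
\[
\frac{\Delta^*}K\asymp\frac1\lambda+\sqrt{\frac Kn}+\frac Kn .
\]
For $1\ll K\ll n$, the middle term is much larger than both the single-source delay, of order $1/\sqrt n$, and the ratio $K/n$ of sources to capacity. So the optimal age is not, in general, of the order of the sum of these two quantities.

\subsection{Unequal weights on one link}

Take one link of rate $1$ and generation rates $1$. For $i=0,\ldots,h-1$, let $2^i$ sources have weight $4^{-i}$, so that $K=2^h-1$. The computation in Section~\ref{sec:common} gives $\Gamma_w\asymp h$.

If a scheme recovers $m_k$ updates of source $k$ by time $\tau$, then $\int_0^\tau\Delta_k\ge\tau^2/(2(m_k+1))$. Moreover, $\sum_km_k$ is at most the number of rings of the link. The Cauchy--Schwarz and Jensen inequalities give $\Delta_w^*\ge\frac12(\sum_k\sqrt{w_k})^2=h^2/2$. The ratio $\Delta_w^*/\Gamma_w$ in Theorem~\ref{thm:weights} can therefore be of order $\log K$.

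\section{Applications and computational aspects}

\subsection{Estimating the optimal age}

By \eqref{eq:Lambda}, the number $\Lambda$ determines $\Delta^*$ within a factor $18$. By the max-flow min-cut theorem in the time-expanded graph, $K-D((0,t])$ is the largest number of ring-disjoint journeys in $(0,t]$ from distinct sources. If $T_i$ is the first time at which there are $i$ such journeys, then
\[
\Lambda=\E[T_1+\cdots+T_K].
\]
One can thus estimate $\Lambda$ by sampling rings and computing maximum flows, without simulating a scheme. For $K=1$, this is the shortest-path simulation of \cite{NIA}. By Lemma~\ref{lem:tails}, it also estimates $\Gamma$ within a constant factor, even though $\Gamma$ may depend on events of probability exponentially small in $K$.

\subsection{Other service times, delayed feedback and headers}

Theorem~\ref{thm:path} applies to any ring process that is independent of the coding coefficients, including renewal clocks, correlated outages and mobile nodes. A transmission with a positive duration can be represented by two rings through a private relay. General service times are therefore covered, provided that the scheme does not control when transmissions start and end.

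A fixed acknowledgment delay for source $k$ acts as an idle time $z_k$. The proof that $\omega\le6\Lambda$ holds for all idle times. In a memoryless network, the upper bound in \eqref{eq:Lambda} then becomes $18\Lambda+3\sum_kz_k$.

As described, stop-and-mix keeps the coefficients of recovered messages, so its headers grow with time. If the monitor can broadcast each recovered message, the nodes can subtract it from their packets. This leaves the law of the acknowledgment times unchanged. Headers then contain at most $K$ coefficients, and each node needs to store at most $K$ packets.

\subsection{The role of coding}

Theorem~\ref{thm:path} has no analogue for deterministic online policies that only forward updates. Place all sources at one node $\theta$. In each round of unit length, every source generates an update, and $\theta$ sends one packet to each of $K^2$ new relays. Then $K$ of these relays send one packet each to $d$.

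Under such a policy, some $K$ of the relays together hold updates of at most one source. Let these be the relays that ring. Since the policy is deterministic, the resulting sequence of rings can be fixed in advance. The policy refreshes at most one source per round, so after $K$ rounds its total age is $\Omega(K^2)$. A scheme that knows the rings refreshes every source in every round and has total age $O(K)$.

\section{Conclusion}

For many sources and one monitor, stop-and-wait admission combined with random linear coding over a large field minimizes the total age within a factor $18$, on every network and for every fixed sequence of transmission times. In memoryless networks, the optimum is determined up to a universal constant by the shortest paths that describe the single-source age. The same quantities determine every weighted optimum up to $O(\log K)$.

Three questions remain. We do not know whether forwarding without coding achieves the order of $\Gamma$ in every memoryless network. We also do not know whether an online scheme comes within a constant factor of $\Delta_w^*$ for all weights. Finally, our argument uses a single monitor, and different ideas seem necessary when the sources have different destinations.

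\appendices

\section{Proof of Lemma~\ref{lem:tails}}\label{app:tails}

For a finite set $X$ of rings, let $f(X)$ be the number of sources in $A$ that have no journey in $X$. The function $f$ is nonincreasing. If $X$ is the set of rings in $(0,t]$, then the definition of the deficiency gives
\begin{equation}\label{eq:Df}
D_A((0,t])=\max_{Z\subseteq X}\big(f(X\setminus Z)-|Z|\big).
\end{equation}

We use the standard correspondence between Poisson clocks and exponential weights, which also describes the single-source age \cite{NIA,MM}. Start from any set of nodes. Consider the nodes reachable from it through rings at increasing times in $(0,r]$, and the nodes within distance $r$ of it under the weights $S_e$. As $r$ grows, both sets evolve as the Markov chain in which a node $v$ joins the current set $B$ at rate $\sum_{u\in B}\mu_{uv}$. They therefore have the same law. Expanding over subsets of sources,
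\begin{equation}\label{eq:moment}
\E\big[2^{f(X)}\big]=\sum_{U\subseteq A}\Pr\big[\tDelta_k>t\text{ for all }k\in U\big]=2^{\gamma_A(t)} .
\end{equation}

\emph{Upper bound.} This is the sprinkling argument of percolation theory \cite{ACCFR}. Delete each ring of $X$ independently with probability $1/2$, obtaining $X'$. If $Z$ attains the maximum in \eqref{eq:Df}, then all of $Z$ is deleted with probability $2^{-|Z|}$. Hence
\[
\E\big[2^{f(X')}\,\big|\,X\big]\ge2^{f(X\setminus Z)-|Z|}=2^{D_A((0,t])}.
\]
After rescaling time, $X'$ has the law of the rings in $(0,t/2]$. By \eqref{eq:moment} and Jensen's inequality, $\gamma_A(t/2)\ge\delta_A(t)$.

\emph{Lower bound.} We prove a one-sided infimum-convolution inequality, using the tensorization method of Maurey \cite{Maurey}. Let $X$ and $X'$ be random subsets of a finite set. Suppose that they contain each element $i$ independently, with respective probabilities $p_i$ and $p_i'\ge(2\ln2)p_i$. We claim that for every nonincreasing set function $\varphi$,
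\begin{equation}\label{eq:tau}
\log_2\E\big[2^{\varphi(X')}\big]\le\E\Big[\max_{Z\subseteq X}\big(\varphi(X\setminus Z)-|Z|\big)\Big].
\end{equation}

For a single element $i$, let $g=\varphi(\varnothing)-\varphi(\{i\})\ge0$. The right side equals $\varphi(\varnothing)-p_i\min\{g,1\}$. Since $1-2^{-g}\ge\frac12\min\{g,1\}$, the left side is
\[
\varphi(\varnothing)+\log_2\big(1-p_i'(1-2^{-g})\big)\le\varphi(\varnothing)-\frac{p_i'}{2\ln2}\min\{g,1\}.
\]
This proves \eqref{eq:tau} for one element.

For the induction step, write $X=X_1\cup X_2$ and $X'=X_1'\cup X_2'$, where the second parts concern only the last element. The function $\psi(B)=\log_2\E[2^{\varphi(B\cup X_2')}]$ is nonincreasing. By the induction hypothesis, the left side of \eqref{eq:tau} is at most
\[
\E_{X_1}\max_{Z_1\subseteq X_1}\big(\psi(X_1\setminus Z_1)-|Z_1|\big).
\]
By the one-element case, this is at most
\[
\E_{X_1}\max_{Z_1\subseteq X_1}\E_{X_2}\max_{Z_2\subseteq X_2}\big(\varphi(X\setminus(Z_1\cup Z_2))-|Z_1|-|Z_2|\big).
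\]
Moving the first maximum inside $\E_{X_2}$ can only increase the value, which proves \eqref{eq:tau}.

Now divide $(0,t]$ into $n$ equal slots, and let the elements be the pairs of a link and a slot. For link $e$, take $p=1-e^{-\mu_et/n}$ and $p'=1-e^{-3\mu_et/(2n)}$. As $3/2>2\ln2$, the hypothesis holds for large $n$. Let $\varphi$ count the sources of $A$ that have no journey through strictly increasing slots.

With probability tending to $1$, all rings lie in different slots, both at the original rates and at $3/2$ times these rates. The discrete and continuous quantities then agree, and they always lie in $[0,K]$. Letting $n\to\infty$ in \eqref{eq:tau}, and using \eqref{eq:Df} and \eqref{eq:moment}, gives $\gamma_A(3t/2)\le\delta_A(t)$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:avg}}\label{app:avg}

Define
\[
u_{q,\tau}(t)=\frac1\tau\int_0^\tau\E\big[n_s^A(t)\big]\,ds .
\]
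This function is nonincreasing, and its integral over $t$ is $\frac1\tau\E\int_0^\tau\sum_{k\in A}W_k(s)\,ds$.

\emph{A tail bound uniform in $q$ and $\tau$.} Suppose that source $k$ is active at some time, and fix a path from $\theta_k$ to $d$. Consider the event that the rings in the next unit of time are exactly the following: one virtual ring of $k$, followed by $K$ rings on each link of the path in turn. Its probability is positive and depends only on the network.

After the virtual ring, work modulo the messages already recovered. All coefficient vectors then lie in a space of dimension at most $K$. On each link of the path, the $K$ vectors sent span the sender's space with probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$. If this happens on every link, source $k$ is acknowledged.

An active source is thus acknowledged within one unit of time with conditional probability at least some $p>0$ that depends only on the network. It follows that
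\begin{equation}\label{eq:dom}
u_{q,\tau}(t)\le K(1-p)^{\lfloor t\rfloor}.
\end{equation}

\emph{The function $u$.} Choose $q_n\to\infty$ and $\tau_n\to\infty$ such that $\int_0^\infty u_{q_n,\tau_n}\to\omega_A$. By Helly's selection theorem, we may assume that $u_{q_n,\tau_n}$ converges pointwise to a nonincreasing function $u$. By \eqref{eq:dom} and dominated convergence, $\int_0^\infty u=\omega_A<\infty$.

\emph{Proof of \eqref{eq:avg1}.} Fix $t_0<\cdots<t_m$ and $s\ge t_m$. Apply Lemma~\ref{lem:key} with $a=s-t_m$ and $b=s-t_0$, once for $A$ and once for the set of all sources. The number of rings in $(a,b]$ is Poisson with a mean independent of $s$, so it has finite moments. The exceptional probability is therefore $O(1/q)$, uniformly in $s$.

Outside the exceptional event, the second application always provides a set $Z$ with $|Z|\le K$. The first provides one with $|Z|\le n_s^A(t_0)$ whenever $\Pi_A(s)=\Pi_A(a)$. By \eqref{eq:scales},
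\begin{equation}\label{eq:pre}
\sum_{i=1}^m\big(n_s^A(t_i)-D_A(I_i)\big)\le n_s^A(t_0)+K\cdot\mathbf 1\{\Pi_A\text{ changes during }(s-t_m,s]\}.
\end{equation}
On the exceptional event, the left side is at most $mK$.

An admission by a source outside $A$ increases $\dim\Pi_A$ by one, and every other change of $\Pi_A$ decreases its dimension. Successive admissions of source $k$ are at least $z_k$ apart. Hence $\Pi_A$ changes at most $2(\rho\tau+K)$ times in $(0,\tau]$. The time average of the indicator in \eqref{eq:pre} is thus at most $2t_m(\rho+K/\tau)$.

Take expectations in \eqref{eq:pre}, integrate over $s\in[t_m,\tau]$, and divide by $\tau$. The omitted times $s<t_m$ contribute $O(1/\tau)$. Passing to the limit along $(q_n,\tau_n)$ gives \eqref{eq:avg1}.

\emph{Proof of \eqref{eq:avg2}.} Take $m=2K$ and $t_i=t+it/(2K)$, and use only the bound $|Z|\le K$. Outside the exceptional event, \eqref{eq:scales} gives
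\[
2K\,n_s^A(2t)\le K+\sum_{i=1}^{2K}D_A(I_i).
\]
If $n_s^A(2t)\ge1$, this implies $K\,n_s^A(2t)\le\sum_iD_A(I_i)$, and the latter inequality is trivial when $n_s^A(2t)=0$. Taking expectations and passing to the limit as before gives $Ku(2t)\le2K\delta_A(t/(2K))$. \hfill$\square$

\end{document}
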